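# Graph Diffusion History Reconstruction in Polynomial Time at a Near-Optimal Snapshot Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that reconstruct an SI/SIR diffusion from snapshots aim at the posterior distribution of the hidden history, but none is known to reach it in polynomial time on general graphs. We determine, up to polylogarithmic factors, how often snapshots must be taken to make this possible. On every graph of maximum degree $\Delta$, with infection rate $\beta^{\mathtt I}$ and recovery rate $\beta^{\mathtt R}$, it suffices to take $\widetilde O(1+(\beta^{\mathtt I}\Delta+\beta^{\mathtt R})T)$ snapshots over a timespan $T$. For snapshots generated by the model, a polynomial-time algorithm then samples the joint posterior of the history, the sources and the rates, with inverse-polynomial error in total variation. The key fact is that the transmissions of two independent posterior samples form no long path. We turn this fact into a mixing theorem for a new Markov chain, and we start the chain by hiding the data under a simulated epidemic that is gradually withdrawn. Conversely, if subexponentially hard local one-way functions exist, lowering the snapshot rate by a polylogarithmic factor makes the problem intractable. Complete proofs are in Appendix A.

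**CCS Concepts:** Mathematics of computing → Markov-chain Monte Carlo methods; Graph algorithms.

**Keywords:** Graph Diffusion, History Reconstruction, Mixing Time, Snapshot Rate

## 1 Introduction

An epidemic or a rumor is usually observed at only a few moments, while questions about its origin and route concern the moments in between. DITTO [2] and HERMES [1] fill these gaps with posterior expected hitting times, which minimize the mean squared error. HERMES handles several snapshots and proves that its Metropolis–Hastings (M–H) proposal has exactly the support of the posterior. This ensures eventual convergence but gives no useful bound on the running time. Indeed, approximating the likelihood of a worst-case snapshot is NP-hard [2].

The multi-snapshot setting raises a question of its own: *how many snapshots make optimal reconstruction computationally possible?* Three obstacles stand in the way.

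**(i) Global ambiguity.** Even over a short gap, a node can have many newly infected neighbors. The competing explanations then interlock across the whole graph.

**(ii) Hard constraints.** Every infection needs an earlier one next to it. Unlikely histories can couple nodes very strongly, which obstructs worst-case mixing arguments.

**(iii) No starting point.** An argument about typical histories helps only once a typical history has been found.

We overcome these obstacles whenever a node makes at most $1/\mathrm{polylog}$ transmissions and recoveries per gap in expectation. We assume nothing about the structure of the graph or the size of the epidemic.

**Main contributions.**

- **Polynomial-time reconstruction.** We sample the posterior on every graph, with unknown sources and unknown rates (Theorem 4.3). To our knowledge, this is the first such guarantee. It yields the estimator that DITTO and HERMES seek.
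- **Likelihood approximation.** The same algorithm approximates the true likelihood of typical snapshots (Proposition 4.2).
- **Mixing analysis.** We introduce a chain that carries a stack of temporarily unconstrained nodes, and we bound its congestion by depth-first search (Theorem 3.2).
- **Optimality.** Under a cryptographic assumption, the admissible gap cannot be lengthened by more than a polylogarithmic factor (Theorem 5.1).

**Table 1: Nomenclature.**

| Symbol | Definition |
|---|---|
| $\beta,\gamma$ | short for $\beta^{\mathtt I},\beta^{\mathtt R}$ |
| $g$ | gap between consecutive snapshots |
| $p,\ c$ | $g\beta$ and $g(\beta\Delta+\gamma)$ |
| $N,\ L$ | size parameter and $\lceil\ln N\rceil$ |
| $\omega_v,\ w_v,\ z_v$ | record of node $v$, its weight and its label |
| $\Omega,\ Z,\ \mu$ | configurations with labels $z$, their total weight, and the posterior |

## 2 Problem Definition

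### 2.1 Preliminaries

Let $(\mathcal V,\mathcal E)$ be an undirected graph with $n$ nodes, neighborhoods $\mathcal N_v$ and degrees at most $\Delta\ge1$. We use the discrete-time SIR model of [1]. In each step, every node in state $\mathtt I$ transmits to each neighbor independently with probability $\beta$, and a node in state $\mathtt S$ that receives a transmission becomes infected. Every infected node, including a newly infected one, then moves to $\mathtt R$ with probability $\gamma$. The SI model has $\gamma=0$.

A history is $\mathbf Y=(\mathbf y_0,\dots,\mathbf y_T)$. The nodes infected at time $0$ are the *sources*, and no node is initially recovered. We allow two kinds of initial distribution.

- *Product:* each node $v$ is a source independently with probability $\rho_v\in[0,1]$. This includes a known $\mathbf y_0$.
- *Exchangeable:* the number of sources has an arbitrary law, and the source set is uniform given its size. This includes the count-based prior of [1].

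### 2.2 Problem Statement

**Problem 2.1 (posterior reconstruction).** *Rates $\boldsymbol\beta=(\beta,\gamma)$ are drawn from a prior $\pi$ on a finite set $\Theta$, and $\mathbf Y$ is drawn from the model.* ***Input:*** *the graph, $\pi$, the initial distribution, and the snapshots at times $0<t_1<\dots<t_K=T$.* ***Output:*** *a random pair of rates and history. The* error *is the total variation distance between the law of the output and the posterior of $(\boldsymbol\beta,\mathbf Y)$, averaged over the snapshots.*

Let $N$ be an upper bound on $n$, $T$, $|\Theta|$ and every $1/\beta$, and let $L=\lceil\ln N\rceil$. We take $N$ larger than a constant that depends only on the accuracy exponent $A$ below. *Negligible* means $N^{-\omega(1)}$, uniformly over instances. Arithmetic operations have unit cost.

Put $t_0=0$. Our condition is that every gap $g=t_k-t_{k-1}$ and every $(\beta,\gamma)\in\Theta$ satisfy

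$$c:=g(\beta\Delta+\gamma)\le L^{-80},\qquad g\ge L^3. \tag{1}$$

The first inequality sets the snapshot rate. The second asks that a time step be short compared with a gap.

## 3 Posterior Mixing via a Stack-Based Markov Chain

Given the rates, the posterior factorizes over the gaps. Until Sec. 4.3 we therefore study one segment $[0,g]$ satisfying (1), with known rates and a product initial distribution. In segments after the first, $\rho_v\in\{0,1\}$ and already recovered nodes are deleted. Sec. 3.1 enlarges the model, Sec. 3.2 states the structural lemma, and Sec. 3.3 builds the chain.

### 3.1 A Two-Layer Model

Fix $U\subseteq\mathcal V$. The *real layer* is the diffusion of interest. The *decoy layer* is an independent diffusion with the same rates, whose sources are the nodes of $U$. These sources never recover.

The *label* $z_v$ is $\mathtt I$ if $v$ ends in state $\mathtt I$ in some layer. Otherwise it is $\mathtt R$ if $v$ ends in $\mathtt R$ in some layer, and $\mathtt S$ if not. Thus $z=\mathbf y_g$ when $U=\emptyset$, and $z$ is constant when $U=\mathcal V$.

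**Records.** Each layer has an independent *coin* of bias $\beta$ for every directed edge $(u,v)$ and time $s\in\{1,\dots,g\}$. A successful coin is an *arc* if $u$ is in state $\mathtt I$ at time $s-1$ in that layer, whatever the state of $v$.

The *record* $\omega_v$ consists of the two trajectories of $v$ and all arcs entering $v$. In a layer where $v$ is not a source, it leaves $\mathtt S$ exactly at its earliest entering arc, if there is one. The weight $w_v(\omega_v)$ is the product of:

- $\rho_v$ or $1-\rho_v$, according to whether $v$ is a real source;
- $\beta/(1-\beta)$ for each entering arc, and $\gamma$ for each recovery;
- a *survival factor*, with one term $1-\beta$ for every transmission that $v$ attempts, successful or not, and one term $1-\gamma$ for every missed chance to recover.

The survival factor lies in $[1-2c,1]$. An arc is *supported* if the record of its tail shows state $\mathtt I$ at the required time and layer. A *configuration* is a family of records in which all arcs are supported. Its probability is $P_U[\omega]=w(\omega):=\prod_v w_v(\omega_v)$. Records of weight zero are ignored.

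Given $z$, let $\Omega$ be the set of configurations with labels $z$. Let $Z$ be its total weight, and let $\mu=w/Z$. Call $v$ *active* if $z_v\ne\mathtt S$, and let $k_v$ be its number of active neighbors. Put $\bar\rho_v=1$ for $v\in U$ and $\bar\rho_v=\rho_v$ otherwise. With $p=g\beta$, define

$$\zeta_v:=\bar\rho_v+p(1+k_v)\in[p,2].$$

**Wildcards.** For $W\subseteq\mathcal V$, let $\Omega(W)$ consist of the families of records on $\mathcal V\setminus W$, with labels $z$, in which every arc with tail outside $W$ is supported. In effect, the nodes of $W$ may infect their neighbors at any time. Let $Z(W)$ be the total weight of $\Omega(W)$, and set

$$\psi(W):=\frac{Z(W)}{Z}\prod_{v\in W}\zeta_v .$$

### 3.2 Two Posterior Samples Form No Long Path

Draw $z$ from $P_U$, and then draw $\omega^1,\omega^2$ independently from $\mu$. Let $H$ be the graph on the active nodes that joins two nodes when either sample has an arc between them. Paths are always simple.

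**Lemma 3.1 (short paths).** *There is an event $\mathcal G$ with negligible complement such that, for $1\le m\le L/2$,*

$$\mathbb E\Big[\mathbb I_{\mathcal G}\sum_{W\text{ a path of }H\text{ on }m\text{ nodes}}\psi(W)\Big]\le N^2L^{-4m}.$$

*In particular, the probability that $\mathcal G$ holds and $H$ has a path on $m$ nodes is at most $N^2L^{-3m}$.*

The idea is as follows, ignoring powers of $L$. A node $v$ is active with probability at most $\zeta_v$, and a given neighbor transmits to it with posterior probability at most $p/\zeta_v$. Extending a path along an arc therefore costs a factor $p\Delta\le c$, while extending it against an arc costs a factor $1$. Every path follows at least half of its arcs in one of its two directions.

### 3.3 The Stack Chain

A state of the chain is a pair $(W,\eta)$. The *stack* $W=(v_1,\dots,v_m)$ is a path of at most $\ell$ active nodes, and $\eta\in\Omega(W)$. The state has weight

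$$\nu(W,\eta):=a(W)\frac{w(\eta)}Z,\qquad a(W):=\prod_{i\le m}\zeta_{v_i}\prod_{i<m}\Big(\frac p{\zeta_{v_i}}+\frac p{\zeta_{v_{i+1}}}\Big).$$

On states with an empty stack, $\nu$ equals $\mu$. Let $\Phi$ be the total mass of $\nu$. A step proposes one of two moves, each with probability $1/2$, and applies the M–H rule for $\nu$.

- **Push.** Choose a uniform node. If appending it gives a legal stack, append it and erase its record.
- **Pop.** Remove the last node $v$ of the stack. Draw its record with probability proportional to $w_v$ among the records that give a legal state.

An impossible move leaves the state unchanged. A pop takes polynomial time. There are polynomially many pairs of trajectories, and for each pair the available arcs are chosen independently, subject only to the time of the earliest arc in each layer.

The *watched chain* on $\Omega$ stays put with probability $1/2$. Otherwise it runs the stack chain until the next step at which the stack is empty.

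**Theorem 3.2 (mixing).** *For every constant $A$ there are $\ell$ and $t=N^{O(A)}$ with the following property. Let $Q$ denote $t$ steps of the watched chain. For every $U$, with probability at least $1-N^{-A}$ over $z\sim P_U$,*

$$\Phi\le N^{O(A)}\qquad\text{and}\qquad \operatorname{Var}_\mu(Qf)\le N^{-A}\quad\text{for all }f:\Omega\to[0,1].$$

By Kac's formula, a watched step started from $\mu$ uses at most $\Phi$ moves in expectation.

## 4 Annealing-Based History Reconstruction

Theorem 3.2 helps only when the starting distribution is comparable to $\mu$. Sec. 4.1 connects the trivial case $U=\mathcal V$ to the target $U=\emptyset$. Sec. 4.2 carries a sample along this connection, and Sec. 4.3 states the main theorem.

### 4.1 Withdrawing the Decoy Epidemic

The algorithm draws all randomness of the decoy layer itself. Starting from $U=\mathcal V$, it handles each node $u$ in turn.

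1. Find the connected component of $u$ in the multigraph of successful decoy coins. Switch off its coins one at a time, latest first.
2. Remove $u$ from $U$.
3. Switch those coins back on, earliest first.

After each operation, the algorithm combines the decoy layer with the observed $\mathbf y_g$ to obtain labels. This gives *stages* $(U_j,z^j)$ for $j=0,\dots,J$, with associated $\Omega_j,Z_j,\mu_j$. We have $Z_0=1$ and $Z_J=P[\mathbf y_g]$.

Each operation changes the record of at most one node, called its *pivot*. Indeed, when a coin is switched, no later coin in its component is on. When $u$ leaves $U$, no coin at $u$ is on.

Consider stages $j$ and $j+1$ with pivot $v$, and records $\eta$ on $\mathcal V\setminus\{v\}$. Let $\phi(\eta)$ and $\phi'(\eta)$ be the total weights of the records of $v$ that complete $\eta$ to an element of $\Omega_j$ and of $\Omega_{j+1}$, respectively. Both are computed as in a pop. Define

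$$\alpha_j^+:=\min\{1,\phi'/\phi\}\ \text{ on }\Omega_j,\qquad \alpha_{j+1}^-:=\min\{1,\phi/\phi'\}\ \text{ on }\Omega_{j+1},$$

and put $\alpha_0^-=\alpha_J^+=1$.

**Lemma 4.1 (regular stages).** *Let $\mathbf y_g$ come from the model. Let $\omega^{(j)}$ combine the true real layer with the decoy layer of stage $j$.*

*(a) Suppose that a property of $(U,\omega)$ fails with $P_U$-probability at most $\delta$ for every $U$. Then it fails for some $(U_j,\omega^{(j)})$ with probability at most $4n\delta$ plus a negligible term.*

*(b) For every $A$ there is $B=N^{O(A)}$ such that, with probability at least $1-N^{-A}$, we have $J\le N^2$ and $\mu_j(\alpha_j^\pm)\ge1/B$ for all $j$.*

### 4.2 Sampling and Likelihood Estimation

> **Algorithm 1: Reconstruction of one segment**
>
> 1. Generate the stages. Set $\widehat Z\leftarrow1$ and simulate $X_0\sim P_{\mathcal V}$.
> 2. For $j=0,\dots,J$:
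>    - From $X_0$, generate $X_1,X_2,\dots$ with the kernel $Q$ of stage $j$. Mark each index $i\ge1$ with probability $\alpha_j^-(X_i)$. Stop at the $D$-th marked index $\tau$.
>    - Multiply $\widehat Z$ by $\Lambda_j:=D^{-1}\sum_{0\le i<\tau}\alpha_j^+(X_i)$.
>    - Select one of $X_0,\dots,X_{\tau-1}$ with probability proportional to $\alpha_j^+$.
>    - If $j<J$, redraw the pivot's record from its conditional law under $\mu_{j+1}$, and call the result $X_0$.
> 3. Return $\widehat Z$ and the real layer $\widehat{\mathbf Y}$ of the last selected configuration.
>
> Abort with $\widehat Z=0$ if some $\Lambda_j=0$ or a polynomial time budget runs out.

**Proposition 4.2 (one segment).** *For every $A$, the parameters can be chosen so that Algorithm 1 runs in time $N^{O(A)}$ and has two properties.*

*(a) For every input $\mathbf y_g$, any returned history is feasible and ends in $\mathbf y_g$. Every such history $\mathbf Y$ satisfies $\mathbb E\big[\widehat Z\,\mathbb I[\widehat{\mathbf Y}=\mathbf Y]\big]\le P[\mathbf Y]$.*

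*(b) If $\mathbf y_g$ comes from the model, then $|\widehat Z/P[\mathbf y_g]-1|\le N^{-A}$ with probability at least $1-N^{-A}$.*

Part (a) holds even when the algorithm is run with wrong rates and the chain fails to mix. This is what lets us handle unknown rates.

### 4.3 Complexity Analysis

**Theorem 4.3 (main theorem).** *For every constant $A\ge1$, a randomized algorithm solves Problem 2.1 under condition (1), on every graph, in time $N^{O(A)}$ and with error at most $N^{-A}$.*

Averaging independent runs gives all posterior expected hitting times to inverse-polynomial accuracy, with high probability.

To count snapshots, let $\lambda=\max_\Theta(\beta\Delta+\gamma)$. If $T\ge L^3$ and $\lambda\le L^{-83}/4$, then $[0,T]$ splits into $O(1+L^{80}\lambda T)$ gaps satisfying (1). Otherwise, observing the entire history takes only $O(L^3+L^{83}\lambda T)$ snapshots. Hence $\widetilde O(1+\lambda T)$ snapshots always suffice.

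## 5 Optimality of the Snapshot Rate

We assume that, for some $\varepsilon\in(0,1]$, there are functions $f:\{0,1\}^k\to\{0,1\}^k$ with two properties. Each output bit depends on $O(1)$ input bits. For large $k$, no circuit of size $2^{k^\varepsilon}$ inverts $f$ on a uniform input with probability $1/4$. The compiler of [18] produces such functions from subexponentially hard one-way functions in $\mathrm{NC}^1$.

**Theorem 5.1 (longer gaps are hard).** *Under this assumption there is a constant $C$ with the following property. Let $\Delta\to\infty$, and let $\beta$ and $g\le\Delta^{O(1)}$ satisfy*

$$\beta\Delta\le1,\qquad (\ln\Delta)^C\le g\beta\Delta\le\sqrt\Delta .$$

*There are graphs with $\Delta^{O(1)}$ nodes and degrees at most $\Delta$ on which no polynomial-size randomized circuits solve Problem 2.1 with error at most $1/2$. This holds for SI with a known rate, a known $\mathbf y_0$ and one gap of length $g$.*

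For SI, the transition from tractable to intractable therefore occurs at a gap of $1/(\beta\Delta)$, up to polylogarithmic factors.

## 6 Related Work

**History reconstruction.** The closest works are HERMES [1], which supplies our setting, and DITTO [2], which introduced the hitting-time objective and proved worst-case hardness. Battus [3] replaces sampling by fast mean-field smoothing without guaranteeing feasibility. Belief propagation [4, 5] is exact on trees and approximate on graphs with cycles. Data augmentation [6] and cluster updates [7] target exact conditional laws of epidemic paths. We know of no polynomial mixing bound for them on general graphs. Mishra et al. [8] prove hardness of maximum-likelihood cascade reconstruction from pooled tests. Approximation schemes exist for all-terminal [9] and two-terminal [10] reliability, but those problems do not prescribe the state of every node at a deadline.

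**Techniques.** Canonical paths with a complementary encoding, and state spaces enlarged by defects, are due to Jerrum and Sinclair [11]. Dyer et al. [12] unwind the difference of two states along a path decomposition. Percolation in the union of two independent samples goes back to van den Berg [13]. Huang et al. [14] develop the combination of weak Poincaré inequalities with annealing. Our passage between stages adapts Bennett's acceptance ratio [15] and Neal's linked importance sampling [16]. One-way functions were used to obstruct posterior sampling in another setting by Gupta et al. [19]. The short-path lemma, the weighted stack and the decoy schedule are the new ingredients here.

## 7 Conclusion & Discussion

Frequent snapshots make Bayes-optimal history reconstruction tractable on every graph. Up to polylogarithmic factors, it is enough to observe once in the time that a node of maximum degree needs to transmit or recover. For SI this rate is also necessary, under the assumption of Sec. 5.

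The result has limitations. We have not optimized the exponents, and the algorithm is not practical as stated. The guarantee is for data generated by the model, and it says nothing about the mixing time of HERMES itself. Gaps shorter than $L^3$ steps are not covered, because our proof needs room to reschedule events. It remains open whether the condition $g\ge L^3$ can be dropped, and whether $L^{-80}$ can be replaced by a constant.

## A Theoretical Proofs

### A.1 Basic Estimates

Put $r_v=g\gamma$ if $z_v=\mathtt R$, and $r_v=1$ otherwise.

**Lemma A.1 (record sums).** *All records of a node together have weight at most $2$. For an active node $v$, consider the records with label $z_v$ whose arcs all come from active nodes. Those containing an arc from each of $b\le2$ prescribed neighbors have total weight at most*

$$6\zeta_vr_v\,(6p/\zeta_v)^b .$$

*If $v$ must also be a real source, the leading $\zeta_v$ may be replaced by $\rho_v$.*

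*Proof.* Discard the survival terms $1-\beta$. Given the source status and the arcs, the recovery terms form a probability distribution, under which the label $\mathtt R$ has probability at most $g\gamma$.

All arc sets together have weight at most $(1-\beta)^{-2g\Delta}\le2$. The nonempty arc sets from one neighbor have weight $(1-\beta)^{-2g}-1\le3p$. This gives the bound $2(3p)^br_v$, with an extra factor $\rho_v$ for a real source.

For $b=0$, an active node is a source or receives an arc, which gives $2(\bar\rho_v+3pk_v)r_v$. The claims follow from $\zeta_v\le2$. ∎

By erasing records, we obtain for active sets $W\subseteq W'$

$$\psi(W)\le6^{|W'\setminus W|}\psi(W'),\qquad\psi(\emptyset)=1. \tag{2}$$

**Lemma A.2 (wildcards).** *The sum of $Z(W)$ over all labelings of $\mathcal V\setminus W$ is at most $2^{|W|}$. Hence its sum over all $z$ that make $W$ active is at most $4^{|W|}$.*

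*Proof.* Keep the nodes of $W$ permanently infectious in both layers. In this process, $Z(W)\prod_{v\in W}(1-\beta)^{2g|\mathcal N_v|}$ is the probability that no arc enters $W$ and the other nodes get the given labels. These events are disjoint, and each factor in the product is at least $1/2$. ∎

Components of coins or arcs ignore direction and layer. A family of records is *$b$-bounded* if each of its components has at most $b$ arcs, and *good* if it is $L$-bounded. Put $\bar\zeta_v=\mathbb E\zeta_v$. Call $z$ *typical* if $L^{-5}\le\zeta_v/\bar\zeta_v\le L^5$ for all $v$.

**Lemma A.3 (concentration).** *Except with negligible probability, every component of successful coins has at most $L$ coins, the configuration is good, and $z$ is typical.*

*Proof.* Each node meets at most $4\Delta g$ coins, so there are at most $n(8e\Delta g)^{L+1}$ connected sets of $L+1$ coins. The probability that all coins of some such set succeed is at most $n(22c)^{L+1}$. This proves the first two claims.

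For the third, generate the same law from independent bundles, one per node. In each layer, a bundle fixes the node's source status, its infectious duration, and its outgoing coins indexed by the time since its infection. A node is infected by time $g$ exactly when some transmission path from a source reaches it with total delay at most $g$. Such a path is certified by the bundles of its nodes.

Let $M_v$ be the largest number of node-disjoint such paths that have at most $L$ edges each and end in $\mathcal N_v$. Changing one bundle changes $M_v$ by at most one, and $M_v\ge b$ is certified by $(L+1)b$ bundles. Under these two conditions, Talagrand's inequality [17, Theorem 7.7.1] gives

$$P\big[M_v\le b-s\sqrt{(L+1)b}\big]\;P[M_v\ge b]\le e^{-s^2/4}.$$

Take $s=L$. If the median of $M_v$ is at least $8L^3$, then $M_v$ is within a factor $2$ of it. Otherwise $M_v<16L^3$. Each statement fails with negligible probability.

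In a good configuration, $M_v\le k_v\le(L+1)M_v$, since we can choose one active neighbor from each component that contains one. So, except with negligible probability, $1+k_v$ lies in a fixed interval whose endpoints have ratio $O(L^4)$. Since $k_v\le n$, the ratio of $1+k_v$ to $1+\mathbb Ek_v$ then lies in $[L^{-5},L^5]$. ∎

### A.2 Attaching Nodes

For $V'\subseteq\mathcal V$, let $Z_b[V']$ be the total weight of the $b$-bounded families of records on $V'$ that have labels $z$ and in which every arc is supported by a tail in $V'$.

**Lemma A.4 (attachment).** *Let $b\le2L^2$. Let $v\notin V'$ be active, with $z_v=\mathtt I$ if $v\in U$. If $v$ has $k'$ active neighbors in $V'$, then*

$$Z_{b+1}[V'\cup\{v\}]\ge L^{-7}r_v(\bar\rho_v+pk')\,Z_b[V'].$$

*Proof.* Making $v$ a source with no arcs contributes at least $\frac12\bar\rho_vr_vZ_b[V']$. This suffices when $\bar\rho_v\ge1/2$, because $pk'\le c$.

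Otherwise, fix an active neighbor $u\in V'$. We show that the families in which $v$ has exactly one arc, coming from $u$, contribute at least $L^{-7}pr_vZ_b[V']$. These families are disjoint for different $u$, so this proves the lemma.

The *events* of a family are the arcs and recoveries in the component of $u$. Its *pattern* is obtained by replacing the times of these events by their ranks, keeping ties. A pattern with $d$ distinct ranks has exactly $\binom gd$ realizations. They all have supported arcs and the same labels. Their weights differ only through the survival factors of the component, whose product lies in $[1/2,1]$.

Extend a pattern as follows, working in the first layer in which $u$ is infected.

1. Add an arc from $u$ to $v$ at a new last rank.
2. If $u$ recovers in that layer, move this recovery to a further new rank.
3. If $z_v=\mathtt R$, let $v$ recover at a further new rank.

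Postponing a recovery preserves all supports and labels. Let $i=\mathbb I[z_v=\mathtt R]$. The new number of ranks $d'$ satisfies $d+1+i\le d'\le3b+5\le7L^2$. Since $g\ge L^3$,

$$\binom g{d'}\ge\binom gd\Big(\frac g{14L^2}\Big)^{1+i}.$$

Apart from survival factors, each weight is multiplied by $(1-\rho_v)\gamma^i\beta/(1-\beta)$. Hence the total weight of the new pattern is at least $pr_v/(784L^4)$ times that of the old one.

The old pattern is determined by the new one and the former position of the recovery of $u$. So the extension is at most $15L^2$-to-one, and the claim follows. ∎

Let $\bar a(W)$ be $a(W)$ with $\bar\zeta$ in place of $\zeta$.

**Lemma A.5 (path sums).** *The sum of $\bar a(W)$ over all walks on $m\ge1$ nodes is at most $2nL^{-35(m-1)}$.*

*Proof.* Let $q_v=P[z_v\ne\mathtt S]$. Apply Lemma A.4 with $V'=\mathcal V\setminus\{v\}$, $b=L$ and $z_v=\mathtt I$, and sum over the other labels. This gives

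$$L^7q_v\ge\mathbb E\big[(\bar\rho_v+pk_v)\,\mathbb I[z_v=\mathtt S,\ \omega\text{ good}]\big]\ge\bar\zeta_v-p-2q_v-2P[\omega\text{ not good}].$$

Since $p\ge1/N$, we get $\bar\zeta_v\le2L^7q_v+2p$. Therefore

$$\sum_{u\in\mathcal N_v}p\bar\zeta_u\le2L^7p\,\mathbb Ek_v+2p^2\Delta\le L^8\bar\zeta_v. \tag{3}$$

Expand $\bar a(W)$ over the $2^{m-1}$ orientations of the walk, so that each edge contributes $p/\bar\zeta_{\mathrm{head}}$. Fix an orientation. Read the walk in a direction in which at least half of the edges point forward, and sum out its nodes starting from the last.

A forward edge and its new node contribute at most $p\Delta\le c$. A backward edge and its new node contribute at most $L^8$, by (3). The first node contributes at most $2n$. The total is at most $2n(2L^4\sqrt c)^{m-1}$. ∎

**Lemma A.6 (posterior arcs).** *Fix $z$ with $Z>0$. Let $W$ be a set of at most $L^2$ active nodes. Let $F$ be a set of directed edges with heads in $W$, at most two per head. Consider the event that $\omega$ is good, has an arc along every edge of $F$, and has no arc from $W$ to $\mathcal V\setminus W$. Its $\mu$-probability is at most*

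$$L^{10|W|}\prod_{(u,v)\in F}p/\zeta_v .$$

*Proof.* Split the event according to the set $W_0$ of real sources in $W$, and fix a nonempty part. Put $s_v=\rho_v$ on $W_0$ and $s_v=\zeta_v$ on $W\setminus W_0$.

Deleting the records of $W$ leaves all other arcs supported. By Lemma A.1, this part has weight at most

$$Z_L[\mathcal V\setminus W]\prod_{v\in W}216\,s_vr_v\prod_{(u,v)\in F}p/\zeta_v. \tag{4}$$

Take one configuration from this part and order $W$ by time of first infection. Starting from $\mathcal V\setminus W$, add the nodes in this order using Lemma A.4. At each step,

$$\bar\rho_v+pk'\ge s_v/(L^2+2).$$

This is clear for $v\in W_0\cup U$. For any other $v$, its first infector is already present, so $k'\ge\max\{1,k_v-L^2\}$, which again gives the inequality. Hence

$$Z\ge Z_L[\mathcal V\setminus W]\prod_{v\in W}\frac{s_vr_v}{L^7(L^2+2)}.$$

Divide (4) by this bound and sum over the $2^{|W|}$ choices of $W_0$. ∎

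### A.3 Proof of Lemma 3.1

*Proof.* Let $\mathcal G$ be the event that $z$ is typical and both samples are good. Each sample has marginal law $P_U$, so Lemma A.3 shows that the complement is negligible.

**Part I (witnesses).** Suppose that $\mathcal G$ holds and $W$ is a path of $H$ on $m$ nodes. Choose an arc for each of its edges. For $i=1,2$, let $W_i$ consist of the heads of the chosen arcs from $\omega^i$, together with all their descendants in $\omega^i$. Then $|W_i|\le m(L+1)\le L^2$, and no arc of $\omega^i$ leaves $W_i$.

Every node of $W_i$ is reachable from the path by arcs of $\omega^i$ inside $W_i$. Using such arcs, extend the path to a tree on $W^*=W\cup W_1\cup W_2$ whose additional edges point away from the path.

A *witness* consists of this oriented tree, the sample assigned to each edge, and the sets $W_1,W_2$. Write $|W^*|=m+j$. Given $z$, the samples are independent. By Lemma A.6, a fixed witness therefore occurs with probability at most

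$$L^{20(m+j)}\prod_{e}p/\zeta_{\mathrm{head}(e)},$$

where $e$ ranges over the edges of the tree.

**Part II (summation).** Multiply this bound by $Z\psi(W)$ and sum over the typical $z$ that make $W^*$ active. By (2), typicality and Lemma A.2, the witness contributes at most

$$(24L^{30})^{m+j}\prod_{v\in W^*}\bar\zeta_v\prod_ep/\bar\zeta_{\mathrm{head}(e)}.$$

The forest attached to the path has at most $4^{m+j}$ shapes. There are at most $8^{m+j}$ choices for the samples and for $W_1,W_2$. Summing over the position of a node off the path gives a factor at most $p\Delta\le c$. Lemma A.5 handles the path and its orientations. The total is at most

$$\sum_{j\ge0}L^{31(m+j)}c^j\cdot2nL^{-35(m-1)}\le N^2L^{-4m}.$$

The last assertion of the lemma follows because $\psi(W)\ge6^{-m}$ by (2). ∎

### A.4 Proof of Theorem 3.2

*Proof.* Let $M=N^{2A+4}$, and let $\ell$ be the least integer with $L^\ell\ge M$. Then $\ell=O(L/\ln L)$.

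**Part I (good labels).** Lemmas A.2 and A.5 give

$$\mathbb E\big[\Phi\,\mathbb I[z\text{ typical}]\big]\le1+\sum_{m\ge1}(4L^{10})^m\cdot2nL^{-35(m-1)}\le N^2.$$

Call a pair $(\omega^1,\omega^2)$ *routable* if every path $W$ of $H$ has at most $\ell$ nodes and satisfies $\psi(W)\le M$. By Lemma 3.1, a pair fails to be routable with probability at most $3N^2/M$.

Apply Markov's inequality to both bounds. With probability at least $1-N^{-A}$ over $z$, we have $\Phi\le M$, and the pairs that are not routable have $\mu\otimes\mu$-mass at most $N^{-A}$. Fix such a $z$.

**Part II (canonical paths).** For a routable pair, run depth-first search on $H$ with fixed tie-breaking. At each moment, let $W$ be the search stack, which is a path of $H$. Let $\eta$ take its records from $\omega^2$ on finished nodes and from $\omega^1$ on all other nodes outside $W$. Let $\bar\eta$ make the opposite choices.

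No edge of $H$ joins a finished node to an unvisited one, so $\eta,\bar\eta\in\Omega(W)$. The states $(W,\eta)$ lead from $\omega^1$ to $\omega^2$ in at most $2n$ pushes and pops.

Fix a state $x=(W,\eta)$. A visit to $x$ is determined by its time, by $\bar\eta$, and by the two records of each node of $W$. Indeed, these data determine $H$, hence the search, hence the set of finished nodes.

The records on $W$ must provide an arc for each edge of $W$, in one of two samples and one of two directions. By Lemma A.1, their total weight is at most $432^{|W|}a(W)\prod_{v\in W}\zeta_v$. The weights of $\bar\eta$ sum to at most $Z(W)$. So the $\mu\otimes\mu$-mass of visits to $x$ is at most

$$(2n+1)\,432^\ell\,\psi(W)\,\nu(x),$$

and $\psi(W)\le M$ if there is any visit.

**Part III (conductances).** Let a push of $v$ lead from $x=(W,\eta)$ to $x'=(W',\eta')$. We have $a(W')/a(W)\ge p$, and the normalizing sum of the reverse pop is at most $2$. So the conductance of this move satisfies

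$$\nu(x)P(x,x')\ge\nu(x)\min\{1/(2n),\,p/4\}\ge\nu(x)/(4N).$$

Let $\mathcal D(f)=\sum_{\{x,x'\}}\nu(x)P(x,x')(f(x)-f(x'))^2$. Apply Cauchy–Schwarz along the canonical paths, and use $432^\ell=N^{o(1)}$. For every $[0,1]$-valued function $f$ on the states,

$$\operatorname{Var}_\mu(f)\le\tfrac12N^{-A}+N^4M\,\mathcal D(f). \tag{5}$$

**Part IV (the watched chain).** Let $P_*$ be the watched kernel, which is reversible and positive semidefinite. Extend $h:\Omega\to[0,1]$ harmonically to all states, using $0$ on states that cannot reach $\Omega$. The extension has $\mathcal D$-energy $2\langle h,(I-P_*)h\rangle_\mu$. Moreover,

$$\langle h,(I-P_*)h\rangle_\mu\le\operatorname{Var}_\mu(h)-\operatorname{Var}_\mu(P_*h).$$

For some $s<t$, the right side is at most $1/t$ at $h=P_*^sf$. Variance does not increase under $P_*$, so (5) gives

$$\operatorname{Var}_\mu(P_*^tf)\le\tfrac12N^{-A}+2N^4M/t.$$

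Take $t=\lceil4N^{A+4}M\rceil$. ∎

### A.5 Proof of Lemma 4.1

*Proof.* By Lemma A.3, we may restrict to the event that all decoy components have at most $L$ coins. Then $J\le n(2L+1)\le N^2$.

**(a)** Fix the round of a node $u$ and one of the two source sets used in that round. Let $X$ denote all randomness of both layers. Each state $X'$ visited in the round arises from $X$ by switching off some coins in the component of $u$.

Fix $X'$, and consider the $X$ that can lead to it. The missing coins can be restored in an order in which each one touches the current component of $u$. Each restoration has at most $2(L+1)\Delta g$ choices and multiplies the probability by at most $2\beta$. So these $X$ have total probability at most

$$P[X']\sum_{s\ge0}\big(4(L+1)c\big)^s\le2P[X'].$$

Sum over the $X'$ that violate the property, and then over the $2n$ choices of round and source set.

**(b)** Fix $U$ and $\delta\in(0,1)$, and draw $\omega\sim P_U$. Write $\omega_{-v}$ for the records off $v$. By Lemma A.2 with $W=\{v\}$, we have $P[\phi(\omega_{-v})<\delta]\le6\delta$.

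There are at most six ways to reset the label of $v$ and its membership in $U$. Each defines a function $\phi'$ and a set

$$\mathcal A=\{\omega'\in\Omega:\phi'(\omega'_{-v})\ge\delta\},$$

which depends only on $(U,z)$. Hence $P[\omega\in\mathcal A,\ \mu(\mathcal A)<\delta]\le\delta$.

By (a), none of these failures occurs at any stage, except with probability $48n^2\delta$ plus a negligible term. Assume that none occurs.

The configurations $\omega^{(j)}$ and $\omega^{(j+1)}$ agree off the pivot, so $\phi,\phi'\ge\delta$ at their common part. Thus $\omega^{(j)}$ lies in the corresponding set $\mathcal A$, and $\mu_j(\mathcal A)\ge\delta$. On $\mathcal A$ we have $\alpha_j^+\ge\delta/2$. Hence $\mu_j(\alpha_j^+)\ge\delta^2/2$, and symmetrically $\mu_{j+1}(\alpha_{j+1}^-)\ge\delta^2/2$. Take $\delta=N^{-A-3}$. ∎

### A.6 Proof of Proposition 4.2

*Proof.* Condition on the stages, and drop the index $j$ when it is clear. Let $\mu^\pm$ be the distribution proportional to $\mu\alpha^\pm$.

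**(a)** Feasibility holds by construction. Take a two-sided stationary $Q$-chain and mark all its indices by the rule of the algorithm. For $h\ge0$, shifting time gives

$$\sum_{i\ge0}\mathbb E\big[h(X_i)\,\mathbb I[0\text{ is marked and fewer than }D\text{ of }1,\dots,i\text{ are marked}]\big]\le D\,\mu(h).$$

Indeed, after the shift, only the $D$ latest marks at or before time $0$ contribute. Therefore, if $X_0\sim\mu^-$,

$$\mathbb E\big[\Lambda\,\mathbb I[\omega\text{ is selected}]\big]\le\mu(\omega)\alpha^+(\omega)/\mu(\alpha^-). \tag{6}$$

We claim that

$$\mathbb E\big[\Lambda_0\cdots\Lambda_{j-1}\,\mathbb I[\text{stage }j\text{ starts at }\omega]\big]\le w(\omega)\alpha_j^-(\omega).$$

This holds for $j=0$. If it holds for $j$, then by (6) the weighted law of the selected configuration is at most $w\alpha_j^+$. The marginal of this measure off the pivot is $w(\eta)\min\{\phi,\phi'\}$. Redrawing the pivot turns it into $w\alpha_{j+1}^-$, which proves the claim.

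At stage $J$, the weighted law of the selected configuration is thus at most $w$. Aborting can only lower it. Summing over the configurations with real layer $\mathbf Y$ proves (a).

**(b)** Put $\xi=N^{-A-5}$. Take $B$ from Lemma 4.1(b) with exponent $A+1$. Set $\sigma=(\xi/B)^3$ and $D=\lceil1/\sigma\rceil$. Apply Theorem 3.2 with a large enough exponent, together with Lemma 4.1(a). Except with probability $O(N^{-A-1})$, every stage has $\mu(\alpha^\pm)\ge1/B$, has $\Phi\le N^{O(A)}$, and satisfies $\operatorname{Var}_\mu(Qf)\le\sigma^2$ for all $f:\Omega\to[0,1]$.

In the stationary chain, the values of such an $f$ at distinct times have covariance at most $\sigma$. So an average of $s$ marks, or of $s$ values of $\alpha^+$, has variance at most $1/s+\sigma$. Starting from $\mu^-\le B\mu$ multiplies probabilities by at most $B$.

Let $s_\pm=\lceil(1\pm2\xi)D/\mu(\alpha^-)\rceil$. By Chebyshev's inequality, with probability $1-O(\xi)$ both averages have relative error at most $\xi$ at both lengths $s_\pm$. In that case,

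$$s_-<\tau\le s_+,\qquad\Lambda=(1\pm O(\xi))\,\mu(\alpha^+)/\mu(\alpha^-).$$

Combining this with (6) shows that the law of the selected configuration is within $O(\xi)$ of $\mu^+$ in total variation. The first $s_+$ applications of $Q$ use at most $Bs_+t\Phi$ moves in expectation. So a polynomial budget is exceeded with probability at most $\xi$.

Redrawing the pivot maps $\mu_j^+$ to $\mu_{j+1}^-$. Hence stage $j$ starts within $O(j\xi)$ of $\mu_j^-$. With probability $1-O(J^2\xi)$, all stages succeed and

$$\widehat Z=(1\pm O(J\xi))\prod_{j<J}\frac{\mu_j(\alpha_j^+)}{\mu_{j+1}(\alpha_{j+1}^-)}.$$

Each ratio equals $Z_{j+1}/Z_j$, so the product is $Z_J=P[\mathbf y_g]$. ∎

### A.7 Proof of Theorem 4.3

*Proof.* **Part I (product initial distributions).** Here we allow a parameter $\theta\in\Theta$ to specify $(\rho_v)$ as well as the rates.

For each $\theta$, run Algorithm 1 independently on every segment. Multiply the estimates to get $\widehat Z_\theta$, and concatenate the histories. Output $\theta$ and its history with probability $\pi(\theta)\widehat Z_\theta/\widehat S$, where $\widehat S=\sum_\theta\pi(\theta)\widehat Z_\theta$. If $\widehat S=0$, output anything.

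Let $Z_\theta$ be the true likelihood of the snapshots, and let $S=\sum_\theta\pi(\theta)Z_\theta$. Fix an inverse polynomial $\epsilon$. By Proposition 4.2(b), we can ensure $\mathbb E(1-\widehat Z_\theta/Z_\theta)_+\le\epsilon^2$ when the data are generated from $\theta$. Then

$$\mathbb E(1-\widehat S/S)_+\le\mathbb E\sum_\theta\frac{\pi(\theta)Z_\theta}S\,(1-\widehat Z_\theta/Z_\theta)_+\le\epsilon^2.$$

So $\widehat S\ge(1-\epsilon)S$ except with probability $\epsilon$.

Now fix the snapshots. By Proposition 4.2(a), the probability that $\widehat S\ge(1-\epsilon)S$ and the output is $(\theta,\mathbf Y)$ is at most

$$\frac{\pi(\theta)P_\theta[\mathbf Y]}{(1-\epsilon)S}.$$

This is the posterior probability divided by $1-\epsilon$. The error is therefore $O(\epsilon)$.

**Part II (exchangeable initial distributions).** Let $\kappa$ be the law of the number of sources. Put $b_k=P[\mathrm{Bin}(n,k/n)=k]$. Since $k$ is a mode of this binomial law, $b_k\ge1/(n+1)$.

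Define a model $P'$ with parameters $(\boldsymbol\beta,k)$, with prior proportional to $\pi(\boldsymbol\beta)\kappa(k)/b_k$, and with $\rho_v=k/n$. Let $E$ be the event that there are exactly $k$ sources. The target model is $P'[\,\cdot\mid E]$, and $P'[E]\ge1/(n+1)$.

On data from the target model, the sampler of Part I for $P'$ has error $O(n\epsilon)$. The posterior probability of $E$ under $P'$ is below $\delta$ with probability at most $(n+1)\delta$. Draw $\lceil\delta^{-2}\rceil$ samples and return the first one that lies in $E$. The error is

$$O(n\delta+n\epsilon\delta^{-2}+e^{-1/\delta}).$$

Choose $\delta=N^{-A-2}$ and $\epsilon=\delta^3$. ∎

### A.8 Proof of Theorem 5.1

*Proof.* Let $k=\lceil(\ln\Delta)^{2/\varepsilon}\rceil$, so that $2^{k^\varepsilon}=\Delta^{\omega(1)}$. Choose $C$ so that $g\ge g\beta\Delta\ge k^{200}$. Note that $p=g\beta\le\Delta^{-1/2}$. We view SI as first-passage percolation with independent geometric edge delays, and we measure time in units of $g$ steps.

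**Part I (wires).** Consider a clique on $d=\lfloor\Delta/k^5\rfloor$ nodes that contains an infected node. In any $\lceil1/(\beta d)\rceil$ steps, with constant probability, its infected part grows or its susceptible part shrinks by a constant factor. So the clique is fully infected within time $k^{-190}$, except with probability $\Delta^{-\omega(1)}$.

A *wire* is a chain of such cliques in which consecutive cliques share one node. Its crossing time is a sum of independent, identically distributed terms. Bernstein's inequality gives, for any $x\le1$, a wire of polynomial size with crossing time $x\pm k^{-80}$. It is fully infected within $x+k^{-80}$ of the infection of either end. These statements fail with probability $\Delta^{-\omega(1)}$. We call $x$ the length of the wire.

**Part II (the graph).** A *hub* is a node adjacent to $\lfloor k/p\rfloor$ private sources. Its infection time can be coupled, to within $k^{-80}$, with an exponential variable of rate $k$. Take $2k$ hubs, with variables $x_1,\dots,x_k$ and $x_1',\dots,x_k'$. With probability $1-o(1)$, all are below $0.1$.

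Put $s=(\ln2)/k$ and $\delta=k^{-4}$. The bits $b_i=\mathbb I[x_i>s]$ are uniform. With probability $1-o(1)$, no $x_i$ lies in $[s,s+\delta]$. Then, for every nonempty index set $I$,

$$\delta\prod_{i\in I}b_i=\min\{s+\delta,\min_{i\in I}x_i\}-\min\{s,\min_{i\in I}x_i\}.$$

Each output bit $f_j$ is an integer polynomial of bounded size. Hence

$$f_j(b)=e_j+(A_j^+-A_j^-)/\delta,$$

where $e_j$ is a constant and each $A_j^\pm$ is a sum of $O(1)$ terms $\min\{s',\min_{i\in I}x_i\}$ with $s'\in\{s,s+\delta\}$. We complete the graph as follows.

- For each such term, add a *relay* node. Join it to the hubs in $I$ by wires of length $0.2$, and to a new source by a wire of length $0.2+s'$.
- For each $j$, add $k^3$ *mask relays*, each joined to the hub of $x_j'$ by a wire of length $0.2$.
- For each $j$ and each sign, add a group of $\lfloor k^{14}/p\rfloor$ *readers*. Each reader is adjacent to the relays of $A_j^\pm$ and to the mask relays of $j$.

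All degrees are at most $\Delta$.

**Part III (the snapshot).** With probability $1-o(1)$, no reader has two edges of delay at most $1$, so readers infect nobody. Each relay is then infected at $0.2$ plus the value of its term, or at $0.2+x_j'$ for a mask relay, up to $O(k^{-80})$. All nodes other than readers are infected by time $1$.

Given their number, the infected readers of a group form a uniform subset. By Poisson approximation, these $2k$ numbers may be replaced, at a total variation cost of $o(1)$, by conditionally independent Poisson variables with means

$$k^{14}\big(c_j^\pm-A_j^\pm-k^3x_j'\big),$$

where the $c_j^\pm$ are known constants. This has two consequences.

First, $f(b)$ can be decoded from the snapshot. The difference of the two counts for $j$ has conditional variance $O(k^{17})$, and its mean is a known constant minus $k^{10}f_j(b)$. By Chebyshev's inequality, rounding recovers all of $f(b)$ with probability $1-o(1)$.

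Second, the snapshot can be simulated from $f(b)$. Since $A_j^-=O(1/k)$, the conditional law of $x_j'+A_j^-/k^3$ is within $O(k^{-3})$ of the exponential law of rate $k$. After this substitution, both means depend on $x_1,\dots,x_k$ only through $f_j(b)$. The total error is $o(1)$.

**Part IV (inversion).** Given $f(b)$, simulate a snapshot, run the supposed sampler, and read bits $\widehat b$ from the hub infection times of its output.

For the true history, the bits read in this way are mapped by $f$ to the decoded string with probability $1-o(1)$. For a sampler of error at most $1/2$, the same holds with probability at least $1/2-o(1)$. Hence $f(\widehat b)=f(b)$ with probability at least $1/2-o(1)$. The resulting circuit has size $\Delta^{O(1)}<2^{k^\varepsilon}$, which contradicts the assumption. ∎
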